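\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{\large\bf Optimal decoding of tree codes on the pure state channel\\ in a single pass of quantum messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation with quantum messages optimally decodes a binary linear code with a tree factor graph, when a uniformly random codeword is sent over a channel with pure state outputs.
Existing treatments estimate one bit, undo the computation and begin again, and must then account for the disturbance caused by each estimate.
Here we give a shorter proof, in which the qubits cross the tree only once.
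The root qubit and the qubits left at the check nodes, all measured in the conjugate basis, give the optimal estimate of every bit and of the whole codeword.
At blocklength $n$ this takes $O(n)$ operations if real arithmetic has unit cost.
For a fixed channel, $n\polylog(n/\delta)$ elementary gates suffice for accuracy $\delta$.
The same node rules decode polar codes for the pure state channel and for the phase channel of amplitude damping, with Jensen's inequality replacing the non-commutative union bound.
\end{abstract}

\section{Introduction}

Much of modern coding theory rests on the fact that inference on a tree can be done by local computation~\cite{RU}.
When the channel outputs are quantum states, the decoder has to carry out a measurement, and it is not obvious that a tree structure helps.
Renes showed that it does for binary-input channels with pure outputs~\cite{Renes17}.
His algorithm, now called belief propagation with quantum messages (BPQM), performs the minimum-error (Helstrom) measurement for any one bit of a tree code.
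Running it forwards and backwards for each bit decodes the codeword in $O(n^2)$ steps.
By Gao's union bound~\cite{Gao} the error probability is at most four times the sum of the bitwise errors.
He applied the algorithm to polar codes and, through them, to amplitude damping.

Rengaswamy et al.\ found that BPQM also minimizes the block error of a five-bit code~\cite{RSGP}, and Piveteau and Renes proved this for all tree codes~\cite{PR22}.
They also pointed out that the steps counted in~\cite{Renes17} have many control qubits and can need exponentially many elementary gates.
Their remedy is to carry channel parameters in quantum registers.
The quadratic count then holds for unit-cost real arithmetic, and a separate study of discretization, with registers of length linear in $n$, gives approximate circuits of polynomial size.
Later work streamlined the node rules and extended them to trellises, larger alphabets and LDPC codes~\cite{PR25,MP,MPRP,JNZ}.
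Codewords are still recovered symbol by symbol.

In this paper we prove Renes's theorem, with these corrections and refinements, without the repetition.
By an \emph{operation} we mean a one- or two-qubit gate, a one-qubit measurement, a reversible copy, sum or product of real numbers held in registers, or a rotation of a qubit through an angle $\pm\arctan\sqrt{\beta/\alpha}$ given by two such numbers.
A unitary operation may be controlled by one qubit.
This is a unit-cost model as in~\cite{PR25}, and part (d) below converts it to elementary gates.
The channels have binary input and pure outputs, and may vary with the position.
We show the following.
\begin{enumerate}
\item[(a)] Let the codeword be uniform in a binary linear code of length $n$ whose factor graph has no cycles.
A decoder of $O(n)$ operations, which passes one qubit and two numbers along each edge, attains the least possible block error probability.
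It simultaneously attains the least possible error probability $\epsilon_j$ for every bit $j$.
In particular its block error is at most $\sum_j\epsilon_j$.
\item[(b)] In the same setting, the Helstrom measurement for one bit can be made with $O(n)$ one- and two-qubit gates, by passing single qubits and classical messages.
It can also be made projectively with $O(n)$ operations.
Making all these projective measurements in turn reproduces the statistics of (a).
\item[(c)] For a polar code with information set $\mathcal A$, let $\epsilon_i$ be the Helstrom error of the $i$th synthesized channel.
There is a decoder of $O(n\log n)$ operations with block error at most $4\sum_{i\in\mathcal A}\epsilon_i$.
The sequence of Helstrom measurements used in successive cancellation can also be made with $O(n\log n)$ operations.
\item[(d)] If the channels come from a fixed finite list, the decoders in (a) and (c) can be realized to within total variation distance $\delta$ by $n\polylog(n/\delta)$ one- and two-qubit gates.
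\end{enumerate}

The idea is that each check node leaves a qubit behind, which is usually treated as classical side information.
Its phase is one of the remaining message bits, so these bits can be read off directly.
The proof of (a) is then one identity for the \textsc{cnot} gate, valid at both kinds of node, and an entrywise bound on a positive matrix.
It needs no mixed states, no analysis of successive measurements, and no theorem about the pretty good measurement.
For (d), the registers are computed without subtraction or division, so rounding errors simply add.

Most of the ingredients are known.
The node operations are Renes's, and the use of \textsc{cnot}s and controlled rotations to build them appears in~\cite{RSGP}.
Their description by probability vectors is found in~\cite{PR25,MP,JNZ} and reflects the duality of channels and codes~\cite{Renes18}.
The closest precursor is~\cite[Lemma 4.4]{PR22}, which computes the state after a coherent pass in order to identify the projectors of the sequential decoder.
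An $O(n\log n)$ count for the polar BPQM decoder of~\cite{MBP} is given in~\cite{MPPR}.
What we have not seen elsewhere is the readout of all bits after one pass, together with the short arguments for (a), (c) and (d).
None of these earlier results is assumed in the proofs of (a)--(d).

Section~\ref{sec:prelim} puts the code in a convenient form and treats a discrimination problem with no code at all.
Section~\ref{sec:tree} reduces decoding to that problem.
Polar codes and amplitude damping are the subject of Section~\ref{sec:polar}, and we close with some questions.

\section{Tree factor graphs and pure state outputs}
\label{sec:prelim}

Let us first redraw the factor graph.
Delete the bits that vanish in every codeword, whose outputs carry no information, and then any isolated checks.
Each remaining check has at least two neighbors, since a single neighbor would be forced to vanish.
Root each component at any variable node, give the root an outgoing edge, and attach to each variable node its channel as a leaf.
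Now suppress the nodes with one child and split those with more than two.
This gives binary trees with fewer than $n$ internal nodes in total.
A codeword is a labelling of the edges by bits, read off at the leaves, such that the outgoing label $x$ and the incoming labels $x',x''$ of each node satisfy
\[
x=x'=x''\quad\text{at a variable node},\qquad x=x'+x''\quad\text{at a check node}.
\]
Working down from the roots, we may freely choose the root labels and the label $x''$ at each check node, and all other labels are then determined.
These \emph{free labels} form a vector $u\in\mathbb Z_2^k$.
The map from $u$ to the codeword is a linear bijection onto the code, computable with $O(n)$ additions.

For a probability distribution $Q$ on bit strings, write
\[
\ket Q=\sum_s\sqrt{Q(s)}\,\ket s,\qquad Z^u\ket s=(-1)^{u\cdot s}\ket s .
\]
Up to an isometry and irrelevant phases, two pure states with overlap $\cos\theta$ are $\ket P$ and $Z\ket P$, where $P$ is the distribution on one bit with $P(0)-P(1)=\cos\theta$.
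So we take the $j$th channel to be $x\mapsto Z^x\ket{P_j}$.

Suppose now that we are handed $Z^u\ket Q$, with $u$ uniform in $\mathbb Z_2^k$ and $Q$ arbitrary.
Measure $\sigma_x$ on each qubit, that is, measure in the basis $\ket{\tilde v}=Z^v\ket+^{\otimes k}$, and call the outcome $\hat u$.
We claim that
\begin{equation}
\label{eq:opt}
\text{\emph{for every linear map $L$, the estimate $L\hat u$ of $Lu$ has the least possible error probability.}}
\end{equation}
For the identity map this is the known optimality of the square-root measurement for symmetric states~\cite{BKMH,EF}, and the estimation of substrings is studied in~\cite{PR25}.
Here is a direct proof.
We may assume that $L$ maps onto $\mathbb Z_2^\ell$.
A measurement $\{\Lambda_y\}$ succeeds with probability
\[
\sum_{s,s'}\sqrt{Q(s)Q(s')}\,M_{ss'},\qquad\text{where}\quad M=\E_u Z^u\Lambda_{Lu}Z^u,\quad M_{ss'}=\E_u(-1)^{u\cdot(s+s')}\bra s\Lambda_{Lu}\ket{s'}.
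\]
Shifting $u$ by an element of $\ker L$ shows that $M_{ss'}=0$ unless $s+s'\perp\ker L$.
The matrix $M$ is positive semidefinite, and its diagonal entries equal $2^{-\ell}$ because $Lu$ is uniform and the $\Lambda_y$ sum to the identity.
Hence $|M_{ss'}|\le2^{-\ell}$.
For our measurement $M=\sum_{v\in\ker L}\ket{\tilde v}\bra{\tilde v}$, so $M_{ss'}=2^{-k}|\ker L|=2^{-\ell}$ whenever $s+s'\perp\ker L$.
Every term of the sum is thus as large as it can be, which proves \eqref{eq:opt}.
Taking $Lu=u_1$, the least error probability for the first bit is
\begin{equation}
\label{eq:helstrom}
\tfrac12\sum_{s\in\mathbb Z_2^{k-1}}\Big(\sqrt{Q(0,s)}-\sqrt{Q(1,s)}\Big)^2 .
\end{equation}

Besides the \textsc{cnot} we need one gate.
For $\alpha,\beta\ge0$, let $R(\alpha,\beta)$ be the real rotation through $-\arctan\sqrt{\beta/\alpha}$, with $R(0,0)$ the identity, so that
\begin{equation}
\label{eq:R}
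R(\alpha,\beta)\big(\sqrt\alpha\,\ket0+\sqrt\beta\,\ket1\big)=\sqrt{\alpha+\beta}\,\ket0 .
\end{equation}
When $\alpha$ and $\beta$ depend on the values of other qubits, this is a controlled rotation.
It \emph{sums out} a qubit which carries no phase, replacing a distribution by its marginal.
It is one step of Grover--Rudolph state preparation~\cite{GR}, run backwards.

\section{Decoding all bits in a single pass}
\label{sec:tree}

The decoder works from the leaves to the root.
Each node receives two message qubits and forwards one.
The other is summed out at a variable node, and is kept as a \emph{side qubit} at a check node.
We show by induction that the message on an edge and the side qubits below that edge are in the state
\begin{equation}
\label{eq:invariant}
\sum_{a,s}(-1)^{xa+r\cdot s}\sqrt{w_s(a)}\;\ket a\ket s .
\end{equation}
Here $x$ is the label of the edge, $r$ lists the free labels of the check nodes below it, and the \emph{weights} $w_s(a)$ form a probability distribution on $(a,s)$ which does not depend on the codeword.

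At the $j$th leaf this holds with $w=P_j$.
At an internal node, mark the data of the two incoming edges with one and two primes, and apply a \textsc{cnot} from the first message to the second.
The amplitude of $\ket a\ket b\ket{s'}\ket{s''}$ becomes
\begin{equation}
\label{eq:cnot}
(-1)^{(x'+x'')a+x''b+r'\cdot s'+r''\cdot s''}\sqrt{t(a,b)},\qquad t(a,b)=w'_{s'}(a)\,w''_{s''}(a+b).
\end{equation}
At a check node, $x'+x''=x$ and $x''$ is the new free label.
So the state already has the form \eqref{eq:invariant}, with message $a$, new side qubit $b$, and
\begin{equation}
\label{eq:check}
w_{b,s',s''}(a)=t(a,b).
\end{equation}
At a variable node, $x'+x''=0$ and $x''=x$.
The first qubit carries no phase, and we sum it out with $R(t(0,b),t(1,b))$.
This leaves the form \eqref{eq:invariant}, with message $b$ and
\begin{equation}
\label{eq:variable}
w_{s',s''}(b)=t(0,b)+t(1,b).
\end{equation}
The induction is complete.

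Doing this in every component defines a unitary $V$ which takes the channel output $\ket{\psi_u}$ to
\begin{equation}
\label{eq:V}
V\ket{\psi_u}=Z^u\ket Q\otimes\ket{0\cdots0},
\end{equation}
for a fixed distribution $Q$ on the root and side qubits.
Neither a unitary nor qubits in a fixed state affect the optimal error probability.
The codeword and each of its bits are linear functions of $u$.
By \eqref{eq:opt}, measuring $\sigma_x$ on the root and side qubits and encoding the outcome $\hat u$ is therefore optimal for all of them at once.
The bound $\sum_j\epsilon_j$ is the ordinary union bound.

To implement $V$, let the pair $w_s(0),w_s(1)$ travel with each message.
A node writes its four products $t(a,b)$ and its two outgoing weights into fresh registers, and a variable node rotates under the control of $b$.
This is $O(1)$ operations per node.
All register contents are functions of the side qubits alone, and a side qubit serves only as a control once it has been set aside.
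So after reaching the root we clear the registers by reversing the arithmetic~\cite{Bennett}, leaving the \textsc{cnot}s and rotations in place.
This gives $V$ in $O(n)$ operations and proves (a).

As an example, take the code of~\cite{Renes17} with checks $x_1+x_3=0$ and $x_1+x_2+x_4=0$.
A variable node joins leaves 1 and 3, a check node joins leaves 2 and 4, and a second variable node joins the results.
The free labels are $x_1$ and $x_4$.
After three \textsc{cnot}s and two controlled rotations, measuring $\sigma_x$ on the root estimates $x_1$, and measuring $\sigma_x$ on qubit 4 estimates $x_4$.

For (b), put the desired bit at the root.
If only the root is to be read, the side qubits are never anything but controls, and may be measured in the computational basis as soon as they appear.
The weights are then classical messages, and each node applies a classically chosen two-qubit gate.
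This is the original algorithm: with $\cos\theta=(w(0)-w(1))/(w(0)+w(1))$, equations \eqref{eq:check} and \eqref{eq:variable} become the overlap rules of~\cite{Renes17}.
For the projective version, write $x_j=g_j\cdot u$ and measure $V^*X^{g_j}V$, where $X^g\ket s=\ket{s+g}$.
This takes $O(n)$ operations.
Since $X^g\ket{\tilde v}=(-1)^{g\cdot v}\ket{\tilde v}$, these observables commute, and their joint outcome is the estimate in (a).
This proves (b).

The sequential decoder of~\cite{Renes17} moves the root for each bit, but this changes nothing, provided the two outputs of each channel are distinct.
In that case all weights are positive, and \eqref{eq:V} shows that $V^*\ket s\ket{0\cdots0}$ is the normalization of $\E_u(-1)^{u\cdot s}\ket{\psi_u}$.
These Fourier coefficients, one for each character of the code, form a basis for the span of the outputs.
The $j$th observable permutes them, multiplying the character by $(-1)^{x_j}$, and this description does not involve the root.

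It remains to pass to elementary gates.
Store the weights in floating point with a $B$-bit mantissa, representing zero exactly.
A nonzero weight lies between $p^n$ and $1$, where $p$ is the least nonzero $P_j(a)$, so $O(\log n)$ bits suffice for the exponent.
Each rounding changes the logarithm of a number by at most $\eta=O(2^{-B})$.
For nonnegative numbers, the logarithmic error of a product is at most the sum of the two errors, and that of a sum is at most the larger one (cf.~\cite{Higham}).
By induction, a weight computed from $m$ leaves has logarithmic error at most $(3m-2)\eta$.
The derivative of $\arctan\sqrt{\beta/\alpha}$ with respect to $\ln(\beta/\alpha)$ is at most $\frac14$.
Thus every angle, evaluated to $B$ bits, is correct to within $O(n2^{-B})$, for every value of its control qubits.
We apply the rotation by computing this angle, using one controlled rotation per bit, and uncomputing the angle.

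Rounded arithmetic is still deterministic, so the registers are still cleared exactly.
The circuit therefore differs from $V$ only in the angles of at most $n$ controlled rotations, and hence by $O(n^22^{-B})$ in operator norm.
A choice of $B=O(\log(n/\delta))$ makes this at most $\delta$, which also bounds the total variation distance of the outcomes.
Each operation then costs $\polylog(n/\delta)$ gates.
This proves (d) for tree codes.

\section{Consequences for polar codes}
\label{sec:polar}

\subsection{The pure state channel}

For $n$ a power of two, the polar encoder~\cite{Arikan} sends $u$ to $x=uG_n$, where $G_1=1$ and
\[
uG_n=(u'G_{n/2},\,u''G_{n/2}),\qquad u'_j=u_{2j-1}+u_{2j},\quad u''_j=u_{2j}.
\]
The bits outside $\mathcal A$ are frozen to known values.
We take these to be zero, as the receiver can cancel their phases.
The number $\epsilon_i$ is the least error probability for $u_i$ when $u_1^{i-1}=(u_1,\dots,u_{i-1})$ is known and $u_i^n$ is uniform.

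Since $x\cdot z=u\cdot G_nz$, the permutation $\ket z\mapsto\ket{G_nz}$ turns the channel output into $Z^u\ket Q$.
Here $Q$ is the distribution of $v=G_nz$ for independent bits $z_j\sim P_j$.
If $v'$ and $v''$ are the transforms of the two halves of $z$, then $u\cdot v=u'\cdot v'+u''\cdot v''$ gives
\begin{equation}
\label{eq:dual}
v_{2j-1}=v'_j,\qquad v_{2j}=v'_j+v''_j .
\end{equation}
So the permutation consists of $\frac n2\log_2n$ \textsc{cnot}s.
Let $w_i(a)$ be the marginal probability under $Q$ that bits $i,\dots,n$ equal $(a,v_{i+1}^n)$.
Let $q_i(a)=w_i(a)/(w_i(0)+w_i(1))$ be the conditional probability, with $q_i=(1,0)$ if the denominator vanishes.
Write $R_i$ for the rotation $R(w_i(0),w_i(1))$ of qubit $i$, controlled by the later qubits.
After the permutation, the decoder \emph{applies $R_i$ at each frozen position, in increasing order, and measures $\sigma_x$ at the other positions}.

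To bound its error we first identify $\epsilon_i$.
A receiver who knows $u_1^{i-1}$ can cancel those phases and sum out the first $i-1$ qubits with $R_1,\dots,R_{i-1}$.
By \eqref{eq:opt} and \eqref{eq:helstrom}, measuring $\sigma_x$ on qubit $i$ is then the Helstrom measurement, and
\begin{equation}
\label{eq:eps}
\epsilon_i=\tfrac12\E\Big(\sqrt{q_i(0)}-\sqrt{q_i(1)}\Big)^2,
\end{equation}
where expectations are over $v\sim Q$.

Now run the decoder's rotations backwards from the ideal final state, which is $Z^{u_i}\ket+$ at $i\in\mathcal A$ and $\ket0$ elsewhere.
The result is $Z^u\ket{\bar Q}$, where $\bar Q(v)=2^{-|\mathcal A|}\prod_{i\notin\mathcal A}q_i(v_i)$, whereas $Q(v)=\prod_iq_i(v_i)$.
(Comparing two such distributions is a device from lossy polar source coding~\cite{KU}.)
By Jensen's inequality, $e^{-y}\ge1-y$ and $\ln y\le y-1$, the success probability is at least
\[
\langle\bar Q|Q\rangle^2=\Big(\E\prod_{i\in\mathcal A}\big(2q_i(v_i)\big)^{-1/2}\Big)^2
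\ge\exp\Big(-\sum_{i\in\mathcal A}\E\ln\big(2q_i(v_i)\big)\Big)
\ge1-\sum_{i\in\mathcal A}\E\big(2q_i(v_i)-1\big).
\]
Given $v_{i+1}^n$, the mean of $2q_i(v_i)-1$ is $(q_i(0)-q_i(1))^2\le2\big(\sqrt{q_i(0)}-\sqrt{q_i(1)}\big)^2$.
By \eqref{eq:eps}, the block error is at most $4\sum_{i\in\mathcal A}\epsilon_i$.

The weights come from classical successive cancellation~\cite{Arikan}.
By \eqref{eq:dual} and the independence of $v'$ and $v''$, they obey the two node rules,
\[
w_{2j}(b)=t(0,b)+t(1,b),\qquad w_{2j-1}(a)=t(a,v_{2j}),\qquad t(a,b)=w'_j(a)\,w''_j(a+b).
\]
This yields a recursive routine which reads $v_n,\dots,v_1$ in order and produces each $w_i$ before reading $v_i$.
At length one it produces the channel distribution.
Otherwise, for $j=n/2,\dots,1$, it takes $w'_j$ and $w''_j$ from two half-length routines, produces $w_{2j}$, reads $v_{2j}$, produces $w_{2j-1}$, reads $v_{2j-1}$, and hands $v'_j$ and $v''_j$ to the half-length routines.
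Its cost is $T(n)=2T(n/2)+O(n)=O(n\log n)$.

Run this routine on the qubits, writing every result into a fresh register, and then run it backwards.
For $i=1,\dots,n$ in turn, the backward run returns to the moment just before $v_i$ was first read.
At that moment the registers contain $w_i$ and depend only on $v_{i+1}^n$, and no remaining step involves qubit $i$.
If $i$ is frozen, we apply $R_i$ there.
This implements the decoder and clears the registers.
To make the successive Helstrom measurements instead, at that same moment obtain $\hat u_i$ by measuring $\sigma_x$ on qubit $i$ (or take the frozen value), and then apply $Z^{\hat u_i}$ and $R_i$.
This proves (c).
Each $w_i$ is computed by the node rules from $n$ leaves and there are at most $n$ rotations, so the rounding argument of Section~\ref{sec:tree} applies unchanged and completes (d).

For $n$ copies of one binary-input classical-quantum channel, Wilde and Guha~\cite{WG} showed that every rate below the symmetric Holevo information is attained by sets $\mathcal A$ with $\sum_{i\in\mathcal A}\epsilon_i=O(2^{-n^\beta})$, for any $\beta<\frac12$.
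(They bound the root fidelities, which are at least $2\epsilon_i$.)
For the pure state channel this Holevo information is the entropy of $P$ and equals the capacity, so the decoder achieves capacity.

\subsection{Amplitude damping}

The quantum polar coding scheme of~\cite{RDR,RW}, as applied in~\cite{Renes17}, builds a quantum decoder from coherent polar decoders for two channels with classical input.
The amplitude channel transmits a basis state $\ket z$, where $z=0$ has probability $p$.
For damping parameter $\gamma$ it is classical, with output $y=z+e$, where $e$ indicates a decay.
The phase channel applies $Z^x$ to the first half of $\sqrt p\,\ket{00}+\sqrt{1-p}\,\ket{11}$, damps the second half, and outputs both.
The rate of the scheme, net of any entanglement assistance, is the symmetric Holevo information of the phase channel minus $H(z|y)$.
We take the scheme as given and supply the phase decoder, using the reduction in~\cite{Renes17}.

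The phase output is a mixture of the unnormalized vectors
\[
\sqrt p\,\ket{00}+(-1)^x\sqrt{(1-p)(1-\gamma)}\,\ket{11}\qquad\text{and}\qquad\sqrt{(1-p)\gamma}\,\ket{10}.
\]
After a \textsc{cnot}, the second qubit holds $e$, whose distribution does not depend on $x$.
The first holds $Z^x\ket P$, where $P$ is the distribution of $z$ given $e$.
We let the $n$ flags $e$ select the leaf weights, and apply (c) and (d).
The Helstrom errors of the phase channel are the averages over the flags of the conditional Helstrom errors, so the bound $4\sum_i\epsilon_i$ persists.
The circuit is unitary up to its final measurement and can be used coherently.

The rate is also immediate in this form.
The Holevo information of the phase channel is $H(z|e)$, and the pairs $(z,e)$ and $(z,y)$ determine each other.
Hence the rate is
\[
H(z|e)-H(z|y)=H(y)-H(e)=h_2\big((1-p)(1-\gamma)\big)-h_2\big((1-p)\gamma\big),
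\]
with $h_2$ the binary entropy.
Its maximum over $p$ is the quantum capacity~\cite{GF}.

\section{Discussion}

For tree codes on the pure state channel, optimal decoding amounts to a change of basis followed by marginalization.
The \textsc{cnot}s move all dependence on the codeword into the phases of $k$ qubits, the rotations sum out the rest, and nonnegativity of the amplitudes makes the conjugate basis optimal for every linear function of the message.
The tree is needed only to compute the marginals quickly.

Two questions suggest themselves.
Our polar decoder meets the usual error bound, but we have not shown that it minimizes the block error, and it would be interesting to know how far it is from doing so.
For graphs with cycles one could take the rotation angles from approximate marginals.
For which codes would the resulting single pass be reliable, and how would it compare with the symbol-by-symbol decoder of~\cite{MPRP}?

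\end{document}
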